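# Mixed-integer convex separation for convex adjustable robust optimization beyond 0-1 polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex Adjustable Robust Optimization (ARO), testing a first-stage decision against all scenarios is a non-convex problem. Lefebvre, Malaguti and Monaci expressed this test through Fenchel conjugates under a closedness assumption. They turned it into a convex Mixed-Integer Nonlinear Problem (MINLP) when the uncertainty set is an affine image of a 0-1 polytope. We drop the closedness assumption and treat every compact convex uncertainty set, for second-stage functions that are proper, closed and jointly convex in the recourse and the uncertainty.

For a set of dimension $n\ge2$ and $\varepsilon\in(0,\frac12]$, there is a convex MINLP that separates exactly over a polytope lying between the set and its $(1-\varepsilon)$-contraction about the centroid. It has $\frac{n-1}{2}\log_2\frac1\varepsilon+O(n)$ binary variables. Its size is polynomial if constraints in the cone over the set and in the dual cone count as elementary. For a rational polytope with $q$ inequalities, we obtain an exact polynomial-size MINLP with $1+\lceil\log_2\binom{q}{\lfloor n/2\rfloor}\rceil$ binary variables.

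Among formulations that model the bilinear term independently of the second stage, both counts are worst-case optimal up to an additive $O(n)$, even against general integer variables and unlimited size. In this class, only polytopes admit exact formulations.

*2020 Mathematics Subject Classification.* 90C11, 90C17, 52A27.

*Key words and phrases.* Adjustable robust optimization, mixed-integer convex representability, Fenchel duality, convex bodies.

## 1. Introduction

An ARO problem has a decision $x$ that is fixed before the scenario $\xi$ is known, and a recourse $y$ that is chosen afterwards:
$$\inf_{x\in X}\ \sup_{\xi\in\Xi}\ \inf_{y\in Y(x,\xi)} g_0(x,y,\xi).\tag{P}$$
Decomposition methods for (P) repeatedly search for a scenario that refutes the current candidate. After dualization, the only non-convex part of this search is one bilinear term. We study when that term can be modelled by convex constraints and integer variables, and how many integer variables are needed.

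**Notations.** The norm is Euclidean, $B$ is its unit ball, and $\log=\log_2$. For a compact convex set $K$, we write $h_K$ for its support function, $K^\circ$ for its polar, and $\Pi_K$ for the nearest-point map onto $K$. For a proper closed convex function $f$ and $\lambda\ge0$, the closed perspective of the conjugate is
$$\lambda f^*(w/\lambda):=\sup\{w^\top z-\lambda f(z):z\in\operatorname{dom}f\}.$$
It is sublinear in $(\lambda,w)$. All constants hidden in $O(\cdot)$ are absolute.

### 1.1. Assumptions

**Assumption 1.** *The second-stage set is $Y(x,\xi)=\{y\in\mathbb R^{n_Y}:g_i(x,y,\xi)\le0,\ i=1,\dots,m\}$. For every $x\in X$ and $i=0,\dots,m$, the function $g_i(x,\cdot,\cdot)$ is proper, closed and convex.*

This covers constraints $F(x)\xi+g(x,y)\le0$ with $g$ convex in $y$. No constraint qualification, complete recourse or boundedness of $Y(x,\xi)$ is required.

**Assumption 2.** *The set $\Xi\subset\mathbb R^{n_\Xi}$ is compact and convex, of dimension $n\ge2$.*

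We let $\bar\xi$ be the centroid of $\Xi$ in its affine hull, and put $\Xi_\varepsilon=\bar\xi+(1-\varepsilon)(\Xi-\bar\xi)$.

### 1.2. Literature review

**1.2.1. Linear case.** ARO goes back to Ben-Tal et al. (2004), and column-and-constraint generation to Zeng and Zhao (2013). Ayoub and Poss (2016) linearize the separation problem over affine images of 0-1 polytopes. For other polytopes they use optimality conditions with big-M coefficients, an approach that takes one binary variable per inequality.

**1.2.2. Convex case.** Takeda et al. (2007) consider uncertainty sets given by their vertices. Khademi et al. (2024) compute locally robust solutions under a Slater condition. The closest work is Lefebvre, Malaguti and Monaci (2024), cited below as LMM. For constraints $F(x)\xi+g(x,y)\le0$, their Theorem 1 gives a non-convex separation program, provided that the set of attainable right-hand sides is closed. Their Theorem 7 makes this program a convex MINLP when $\Xi$ is an affine image of a 0-1 polytope, with one binary variable per coordinate of that polytope. We know of no such result for arbitrary convex sets.

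**1.2.3. Formulations and polytopal approximation.** Sawtooth relaxations (Beach et al. 2022) approximate a square to order $4^{-L}$ with $L$ binary variables. They can be applied to a bilinear term, but they need bounds on its factors and leave an additive error, whereas the feasibility test of LMM depends on an exact sign.

Naszódi, Nazarov and Ryabogin (2020) proved that some polytope with $e^{O(n)}\varepsilon^{-(n-1)/2}$ vertices lies between $\Xi_\varepsilon$ and $\Xi$. Listing these vertices with a logarithmic encoding (Vielma and Nemhauser 2011) gives the number of binary variables that we obtain, but in a formulation of exponential size. Our contribution on this point is the polynomial size.

We borrow several ideas. Projecting a net onto a convex body is due to Dudley (1974) and Bronshteyn and Ivanov (1975). Writing Boolean circuits as linear constraints goes back to Valiant; see Yannakakis (1991). The parity argument for lower bounds is the midpoint lemma of Lubin et al. (2022), who also use rotated cones in place of big-M coefficients. Other tools are credited where they appear.

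### 1.3. Contributions

Under Assumptions 1–2, we prove the following.

- A Fenchel-type separation program is exact without closedness, if one tests finiteness of its value instead of its sign (Theorem 1).
- For every $\Xi$ and $\varepsilon\in(0,\frac12]$, a convex MINLP of polynomial size over the cones of $\Xi$ separates exactly over a polytope between $\Xi_\varepsilon$ and $\Xi$. It uses $\frac{n-1}2\log\frac1\varepsilon+O(n)$ binary variables. For rational polytopes there is an exact polynomial-size version (Theorem 2, our main result).
- For formulations of the bilinear term that do not depend on the second stage, both numbers of binary variables are worst-case optimal up to $O(n)$. In this class, an exact formulation exists if and only if $\Xi$ is a polytope (Theorem 3 and Corollary 2).
- For ellipsoids, the gap between the upper and lower bounds shrinks to $O(\log(n\log\frac1\varepsilon))$ (Theorem 4).

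Section 2 derives the separation program, and Section 3 reformulates it. Section 4 contains the lower bounds. Section 5 treats budgeted and ellipsoidal sets, and Section 6 concludes.

## 2. Theoretical development: separation without closedness

Fix $(x_0,x)\in\mathbb R\times X$. Put $f_0=g_0(x,\cdot,\cdot)-x_0$ and $f_i=g_i(x,\cdot,\cdot)$ for $i\ge1$, and define
$$\rho(\xi)=\inf\{\|y\|:f_i(y,\xi)\le0,\ i=0,\dots,m\}\in[0,+\infty].$$
The function $\rho$ is convex. It is finite exactly at the scenarios that admit a recourse of cost at most $x_0$. Separation over a set $U$ is therefore the following question.

**Question 1.** *Is $\rho$ finite on $U$? If not, which $\xi\in U$ has $\rho(\xi)=+\infty$?*

For a set $M\subseteq\mathbb R^{n_\Xi}\times\mathbb R$, let $\operatorname{val}(M)$ be the value of
$$
\begin{aligned}
\sup_{t,\ \lambda\ge0,\ u^i,\ v^i}\quad & t-\sum_{i=0}^m\lambda_i f_i^*\!\left(\frac{(u^i,v^i)}{\lambda_i}\right)\\
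\text{s.t.}\quad & \Big\|\sum_{i=0}^m u^i\Big\|\le1,\qquad \Big(\sum_{i=0}^m v^i,\ t\Big)\in M.
\end{aligned}\tag{1}
$$
For $S\subseteq\Xi$, let $M(S)=\{(c,c^\top\xi):c\in\mathbb R^{n_\Xi},\ \xi\in S\}$. The next lemma is standard duality for a coercive objective. We include its proof to show that no qualification is used.

**Lemma 1.** *Under Assumption 1, $\operatorname{val}(M(\{\xi\}))=\rho(\xi)$ for every $\xi$.*

*Proof.* For $\pi=(\lambda_i,u^i,v^i)_{i=0}^m$, let $u(\pi)=\sum_iu^i$, and let $\varphi(\pi)$ be the objective of (1) at $t=\xi^\top\sum_iv^i$. The function $\varphi$ is concave and positively homogeneous, with $\varphi(0)=0$.

If $f_i(y,\xi)\le0$ for all $i$, the $i$th perspective is at least $y^\top u^i+\xi^\top v^i$. Hence $\varphi(\pi)\le-u(\pi)^\top y\le\|y\|$ for feasible $\pi$. The value thus lies in $[0,\rho(\xi)]$.

Now let $0\le r<\rho(\xi)$. For each $y\in rB$, there is an $i$ such that $(y,\xi,0)$ is outside the closed convex set $\operatorname{epi}f_i$. Separate strictly by a vector $(u^i,v^i,-\lambda_i)$; necessarily $\lambda_i\ge0$. Setting the other blocks to zero gives a $\pi$ with $u(\pi)^\top y+\varphi(\pi)>0$.

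By compactness, finitely many such $\pi$ serve all $y\in rB$. By the minimax theorem and concavity of $\varphi$, a convex combination $\pi$ of them serves all $y\in rB$ at once. This means $\varphi(\pi)>r\|u(\pi)\|$. Scaling $\pi$ shows that the value exceeds $r$. ∎

**Theorem 1.** *Under Assumption 1, every nonempty $S\subseteq\Xi$ satisfies*
$$\operatorname{val}(M(S))=\sup_{S}\rho=\sup_{\operatorname{conv}S}\rho .$$
*If $S$ is finite, Question 1 has a positive answer for $\operatorname{conv}S$ if and only if $\operatorname{val}(M(S))<+\infty$.*

*Proof.* Apply Lemma 1 to each point of $S$, and use convexity of $\rho$. ∎

**Remark 1.** In the setting of LMM, a finite objective forces $\sum_iv^i=F(x)^\top(\lambda_1,\dots,\lambda_m)$. Their program is (1) with $M=M(\Xi)$ and with the norm constraint replaced by $\sum_iu^i=0$ and $\|\lambda\|\le1$. They test whether its value is non-positive. The formulations of $M(S)$ built below can also be inserted in that program, so the sign test remains available under their assumptions.

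**Example 1.** Let $g_0=0$, $x_0=0$ and $g_1=e^y$. No recourse exists, and closedness fails. The program of LMM has value $0$. In (1), the choice $u^1=1$ gives the objective $1+\ln\lambda_1$, which is unbounded, as it should be.

## 3. Convex MINLP reformulations

### 3.1. Selectors and the main theorem

A *convex system over $\Xi$* is a finite list of linear constraints and constraints of the forms
$$\|a\|^2\le sr\ \ (s,r\ge0),\qquad \theta\in s\Xi\ \ (s\ge0),\qquad h_\Xi(\theta)\le s,$$
where $a,s,r,\theta$ are affine in the variables, with real coefficients. Its *size* is its number of variables and constraints. The last two forms describe the cone over $\Xi$ and, up to sign, its dual. They are second-order cone representable for ellipsoids, and semidefinite representable for strictly feasible spectrahedra.

**Definition 1.** A *selector* with $k$ binary variables is a convex system in $\omega\in\{0,1\}^k$, $c$, $t$ and continuous auxiliary variables, with the following property. For some nonempty $\Omega\subseteq\{0,1\}^k$ and some map $\xi:\Omega\to\Xi$, the system can be solved in the auxiliary variables if and only if $\omega\in\Omega$ and $t=c^\top\xi(\omega)$. We say that it *selects* $S=\xi(\Omega)$.

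A selector describes $M(S)$, so inserting it in (1) gives a convex MINLP.

**Theorem 2.** *Let Assumptions 1–2 hold.*

*(a) For every $\varepsilon\in(0,\frac12]$, there is a selector of size polynomial in $n_\Xi$ and $\log\frac1\varepsilon$, with at most*
$$\frac{n-1}{2}\log\frac1\varepsilon+O(n)$$
*binary variables, that selects a set $S$ with $\Xi_\varepsilon\subseteq\operatorname{conv}S\subseteq\Xi$.*

*(b) Let $\Xi=\{\xi\in\mathbb R^n:A\xi\le d\}$ be a polytope with $q$ rational inequalities. There is a selector of size polynomial in the encoding length of $(A,d)$, with*
$$1+\Big\lceil\log\binom{q}{\lfloor n/2\rfloor}\Big\rceil$$
*binary variables, that selects $S=\operatorname{vert}(\Xi)$.*

*These selectors do not depend on the functions $g_i$ or on $(x_0,x)$. In both cases, the convex MINLP (1) has value $\max_{\operatorname{conv}S}\rho$. If this value is finite, Question 1 has a positive answer for $\Xi_\varepsilon$ in case (a), and for $\Xi$ in case (b). Otherwise, the MINLP is unbounded for some fixed $\omega$, and $\xi(\omega)\in\Xi$ is a violated scenario.*

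The last three sentences follow from Theorem 1. It remains to construct the selectors, for which we make three preparations.

*Affine images.* Suppose that $\Xi=\bar\xi+TK$ with $T$ injective. Then $\theta\in sK$ if and only if $s\bar\xi+T\theta\in s\Xi$. Also, $h_K(\theta)=h_\Xi(c')-c'^\top\bar\xi$ for $c'=T(T^\top T)^{-1}\theta$. Since $c^\top(\bar\xi+T\zeta)=c^\top\bar\xi+(T^\top c)^\top\zeta$, a selector over $K$ gives one over $\Xi$. In particular, (b) extends to rational polytopes that are not full-dimensional.

*Normalization.* For (a), we choose $K\subset\mathbb R^n$ so that the uniform distribution on $K$ has mean $0$ and covariance $I/n$. Kannan et al. (1995, Theorem 4.1) prove that $\frac{\sqrt{n+2}}{n}B\subseteq K\subseteq\sqrt{n+2}\,B$. With $R=\lceil\sqrt{n+2}\,\rceil$, it follows that
$$R^{-1}B\subseteq L\subseteq RB\qquad\text{for }L\in\{K,K^\circ\}.\tag{2}$$

*Products.* A *bit* is a variable that is either declared binary, or forced to a unique value in $\{0,1\}$ once $\omega$ is fixed. If $w$ is a bit and $e$ is an affine expression, then $a=we$ holds if and only if
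$$a^2\le wr,\qquad (e-a)^2\le(1-w)r\qquad\text{for some }r\ge0.\tag{3}$$
We may therefore use such products freely, without bounds on $e$.

### 3.2. Nearest points

**Lemma 2.** *Let $p\in\mathbb R^n$ be an affine function of $N$ bits. The equation $t=c^\top\Pi_K(p)$ can be enforced by a convex system of size $O(n(n+N))$ with no further binary variables.*

*Proof.* For a variable $s\ge0$, consider
$$\theta\in sK,\qquad\|\theta\|^2\le s\tau,\qquad\tau\ge0,\qquad h_K(sp-\theta)+\tau\le p^\top\theta.\tag{4}$$
The terms $sp$ and $p^\top\theta$ require $2N$ products (3).

If $s=0$, the system is solvable and forces $\theta=0$. If $s>0$, put $\zeta=\theta/s$. A suitable $\tau$ exists exactly when $\zeta\in K$ and $h_K(p-\zeta)\le(p-\zeta)^\top\zeta$, that is, when $\zeta=\Pi_K(p)$. Thus (4) enforces $\theta=s\,\Pi_K(p)$.

Write $c=c^+-c^-$ with $c^\pm\ge0$. Take one copy $\theta^{j,\pm}$ of (4) for each $s=c_j^\pm$, and set $t=\sum_j(\theta_j^{j,+}-\theta_j^{j,-})$. ∎

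Let $\delta$ be the power of two with $\frac1{2\sqrt n}<\delta\le\frac1{\sqrt n}$. Define
$$Z_0=\{z\in\mathbb Z^n:\|\delta z-a\|_\infty\le\delta\text{ for some }a\in K+K^\circ\}.$$
For an integer $b\ge0$, let $Q_b$ consist of the points of $2^{-b}\mathbb Z^n\cap[0,1)^n$ with at least one zero coordinate.

**Lemma 3.** *If $Z\supseteq Z_0$ is finite and $S=\Pi_K(\delta(Z+Q_b))$, then $(1-4^{-b-1})K\subseteq\operatorname{conv}S\subseteq K$.*

*Proof.* Let $h_K(c)=1$, and choose $\zeta\in K$ with $c^\top\zeta=1$. Then $a=\zeta+c$ belongs to $K+K^\circ$.

Take the least $s\ge1$ for which $p=\zeta+sc$ has a coordinate in $\delta\mathbb Z$. The points $a$ and $p$ lie in a common closed cube of the grid $\delta\mathbb Z^n$, so $z=\lfloor p/\delta\rfloor\in Z_0$. Truncating $p/\delta-z$ to $b$ binary digits gives a point $\nu\in Q_b$. The point $p'=\delta(z+\nu)$ satisfies $\|p-p'\|\le\delta\sqrt n\,2^{-b}\le2^{-b}$.

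Let $\zeta'=\Pi_K(p')\in S$, so that $(p'-\zeta')^\top(\zeta-\zeta')\le0$. Then
$$s\,c^\top(\zeta-\zeta')=(p-\zeta)^\top(\zeta-\zeta')\le(p-p')^\top(\zeta-\zeta')-\|\zeta-\zeta'\|^2\le\tfrac14\|p-p'\|^2.$$
Since $s\ge1$, we get $c^\top\zeta'\ge1-4^{-b-1}$. Comparing support functions proves the claim. ∎

These two lemmas already give a short, explicit formulation.

**Proposition 1.** *There is a selector as in Theorem 2(a), of size $O(n_\Xi+n^2\log\frac n\varepsilon)$, if $n\log n$ further binary variables are allowed.*

*Proof.* Take $b=\lceil\frac12\log\frac1\varepsilon\rceil-1$. Then $4^{-b-1}\le\varepsilon$ and $0\le b\le\frac12\log\frac1\varepsilon$.

To describe $Q_b$, use binary variables $\sigma_1,\dots,\sigma_n$ with sum $1$, and binary variables $\beta_{jl}$ for $j<n$ and $l\le b$. Put $\nu_j=\sum_{l=1}^b2^{-l}w_{jl}$, where $0\le w_{jl}\le1-\sigma_j$ and
$$|w_{jl}-\beta_{jl}|\le\sum_{i\le j}\sigma_i\quad(j<n),\qquad|w_{jl}-\beta_{j-1,l}|\le\sum_{i\ge j}\sigma_i\quad(j>1).$$
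These constraints insert a zero coordinate at the position marked by $\sigma$. Hence the $w_{jl}$ are bits, and $\nu$ ranges over $Q_b$. This takes $(n-1)b+n$ binary variables.

By (2), $\|z\|_\infty=O(n)$ on $Z_0$. Binary expansion describes a box $Z\supseteq Z_0$ with $n\log n+O(n)$ binary variables. Apply Lemmas 2 and 3 to $p=\delta(z+\nu)$. ∎

To prove Theorem 2(a), we must describe a superset of $Z_0$ with only $O(n)$ binary variables, while keeping the size polynomial.

### 3.3. Circuits

A *circuit* consists of AND gates, NOT gates and membership gates. A membership gate returns $1$ if and only if $p\in L$, where $L\in\{K,K^\circ\}$ and $p$ is a fixed affine function of the gate's inputs. Polynomial-time algorithms that make such queries unroll into circuits of polynomial size.

**Lemma 4.** *A circuit can be written as a convex system of size polynomial in $n$ and in the size of the circuit, in which only the inputs are declared binary. The system is solvable for every input, and it forces each gate variable to the value of that gate.*

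*Proof.* Proceed in topological order, so that the inputs of the current gate are bits. NOT is $1-w$, and AND is a product (3). For a membership gate with output $o\in[0,1]$, impose
$$op\in oL,\qquad\eta\in(1-o)L^\circ,\qquad s=\eta^\top p-(1-o),\qquad(1-o)^2\le sr,\qquad s,r\ge0.$$
The terms $op$ and $\eta^\top p$ are handled by (3). Membership in $s'K^\circ$ is the constraint $h_K(\cdot)\le s'$.

If $o>0$, then $p\in L$. If $o<1$, then $s>0$, so $\eta/(1-o)\in L^\circ$ certifies that $p\notin L$. Hence $o$ can only take the correct value.

That value is feasible. If $p\in L$, take $\eta=0$. Otherwise, take $\eta\in L^\circ$ with $\eta^\top p>1$, and $r$ large. ∎

The next lemma is the usual limited-independence argument. Here it lowers the number of variables that must be declared binary.

**Lemma 5.** *Suppose that a circuit with $\ell$ uniformly random inputs has its output in each of $N$ given sets with probability at least $\alpha$. Put $\tau=2\lceil\log N\rceil+8$ and $k=\lceil\log(4\tau/\alpha)\rceil$. By adding a number of gates polynomial in $\ell,k,\tau$, one obtains a circuit with $k$ inputs whose range lies in the original range and meets all $N$ sets.*

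*Proof.* Choose a uniformly random polynomial of degree less than $\tau$ over the field with $2^{\max(k,\ell)}$ elements. Evaluate it at the field element given by the $k$ inputs, and feed the first $\ell$ bits of the result to the original circuit. The $2^k$ resulting strings are uniform and $\tau$-wise independent.

For one of the sets, the number $H$ of hits has mean $\mu\ge4\tau$. Bellare and Rompel (1994, Lemma 2.3) show that, for even $\tau\ge4$, a sum $H$ of $\tau$-wise independent $[0,1]$-valued variables satisfies
$$\Pr(|H-\mu|\ge a)\le8\left(\frac{\tau\mu+\tau^2}{a^2}\right)^{\tau/2}.$$
With $a=\mu$, this gives $\Pr(H=0)\le8\cdot2^{-\tau/2}\le1/(2N)$. So at least half of the polynomials work for all the sets. Fix one of them. ∎

### 3.4. Proof of Theorem 2(a)

We use three published results on a convex body $A\subset\mathbb R^n$.

- If $0\in\operatorname{int}A$, then $\operatorname{vol}A\cdot\operatorname{vol}A^\circ\ge e^{-O(n)}(\operatorname{vol}B)^2$ (Bourgain and Milman 1987).
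- If $A$ has centroid $0$, then $\operatorname{vol}A\cdot\operatorname{vol}A^\circ\le(\operatorname{vol}B)^2$ (the Blaschke–Santaló inequality; see Meyer and Pajor 1990).
- $\operatorname{vol}A\ge e^{-O(n)}(\det\operatorname{Cov}A)^{1/2}$, where $\operatorname{Cov}A$ is the covariance of the uniform distribution on $A$ (Klartag and Lehec 2025, Theorem 1.2).

The following lemma is a form of K. Ball's observation that the last bound makes the isotropic position an M-position in the sense of V. Milman.

**Lemma 6.** *For $L\in\{K,K^\circ\}$, we have $\operatorname{vol}(L\cap2B)\ge e^{-O(n)}\operatorname{vol}L$. Moreover, $L$ is covered by $e^{O(n)}$ balls of radius $4$ centered in $L$.*

*Proof.* Suppose that $\operatorname{vol}(L\cap2B)\ge\alpha\operatorname{vol}L$. Take a maximal subset of $L$ with pairwise distances greater than $4$. The corresponding translates of $L\cap2B$ are disjoint and lie in $2L$. Hence there are at most $2^n/\alpha$ points, and the covering claim follows from the volume claim.

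For $K$, Markov's inequality gives $\alpha=3/4$. The resulting covering shows that $\operatorname{vol}(K+B)\le\frac43\,10^n\operatorname{vol}B$. Since $(K+B)^\circ\subseteq K^\circ\cap B$, the first result above gives
$$\operatorname{vol}(K^\circ\cap B)\ge e^{-O(n)}\operatorname{vol}B.$$
The third result gives $\operatorname{vol}K\ge e^{-O(n)}n^{-n/2}\ge e^{-O(n)}\operatorname{vol}B$. The second then gives $\operatorname{vol}K^\circ\le e^{O(n)}\operatorname{vol}B$, which proves the claim for $K^\circ$. ∎

**Lemma 7.** *For $L\in\{K,K^\circ\}$, there is a circuit of size polynomial in $n$ that maps uniformly random inputs to a dyadic point $W$ such that*
$$\Pr(\operatorname{dist}(W,A)\le1)\ge\frac{4^{-n}\operatorname{vol}A}{32\operatorname{vol}L}$$
*for every nonempty measurable $A\subseteq L$.*

The proof, by a random walk on a grid, is in Appendix A.

**Lemma 8.** *There is a circuit of size polynomial in $n$, with $O(n)$ inputs, whose range is a set $Z$ with $Z_0\subseteq Z\subset\mathbb Z^n$.*

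*Proof.* Let $a\in L$ be a center from Lemma 6. The set $A=\frac12(a+(L\cap2B))$ lies in $L$ and has volume at least $e^{-O(n)}\operatorname{vol}L$. Moreover, $\operatorname{dist}(W,A)\le1$ implies $\|2W-a\|\le4$.

By Lemma 7, the point $2W$ therefore falls in each of the $e^{O(n)}$ covering balls with probability at least $e^{-O(n)}$. Lemma 5 gives a circuit with $O(n)$ inputs such that every point of $L$ is within distance $8$ of an output.

Do this for $K$ and for $K^\circ$, and add the two outputs. Every $a\in K+K^\circ$ is then within distance $16$ of an output $a'$. If $\|\delta z-a\|_\infty\le\delta$, the integer vector $e=z-\lfloor a'/\delta\rfloor$ satisfies
$$\|e\|\le(1+16+1)/\delta\le36\sqrt n,\qquad\text{and hence}\qquad\|e\|_1\le36n.$$
Encode each $e_j$ by a sign bit, $|e_j|$ ones and a closing zero. With padding, this takes $38n$ further inputs. The circuit decodes $e$, reading invalid strings as $0$, and returns $\lfloor a'/\delta\rfloor+e$. ∎

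*Proof of Theorem 2(a).* In the proof of Proposition 1, replace the box by the circuit of Lemma 8, written as a convex system by Lemma 4. The digits of $z$ are bits, so Lemmas 2 and 3 apply as before. The size is polynomial, and the number of binary variables is $(n-1)b+O(n)$. ∎

### 3.5. Proof of Theorem 2(b)

We turn the counting argument of Seidel (1995) into a circuit. Assume that $A$ has no zero row. Let $\Xi'$ be obtained by replacing each $d_j$ with $d_j+\eta^j$, where $\eta>0$.

At any basis, the slack of a nonbasic row $j$ is a polynomial in $\eta$. Its coefficient of $\eta^j$ is $1$, and all its coefficients have polynomial encoding length. For a small enough $\eta$ of polynomial encoding length, each such slack has the sign of its lowest nonzero coefficient.

Consequently, every vertex of $\Xi'$ has exactly $n$ tight inequalities, and these form a feasible basis of $\Xi$. Every vertex of $\Xi$ arises in this way. Indeed, maximize over $\Xi'$ a linear function that exposes this vertex in $\Xi$. The optimal basis is dual feasible, and it is primal feasible for $\Xi$, so it is optimal for $\Xi$.

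Let $v$ be a vertex of $\Xi'$. Among its $n$ edges, some $\lceil n/2\rceil$ are all lexicographically increasing or all lexicographically decreasing. They span a face defined by $\lfloor n/2\rfloor$ tight inequalities. The vertex $v$ is the lexicographic minimum or maximum of that face.

Consider the algorithm whose input is one sign bit and the index of a $\lfloor n/2\rfloor$-subset of the rows. It decodes the subset (Cover 1973) and optimizes lexicographically over the corresponding face of $\Xi'$. It then returns the vertex of $\Xi$ given by the optimal basis. For an invalid index or an empty face, it returns a fixed vertex. The algorithm runs in polynomial time, and its range is $\operatorname{vert}(\Xi)$.

Let the output be $a/D$, with $a\in\mathbb Z^n$ and the integer $D\ge1$ written in binary. Apply Lemma 4, and impose $Dt=a^\top c$ by means of (3). ∎

### 3.6. Column-and-constraint generation

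Start from one scenario of $S$. The master problem minimizes $x_0$ over $\mathbb R\times X$, with one copy of the recourse for each stored scenario. After solving it, solve (1). Stop if the value is finite, and otherwise store a violated scenario $\xi(\omega)$.

**Corollary 1.** *Use a selector from Theorem 2 with $k$ binary variables, and suppose that every feasible master problem attains its optimum. After at most $2^k$ iterations, the method either proves (P) infeasible or returns a pair $(x_0,x)$. In the latter case, $x_0$ is at most the value of (P), and $x$ has a recourse of cost at most $x_0$ throughout $\operatorname{conv}S$.*

*Proof.* Each master problem is a relaxation of (P). Each iteration that does not stop stores a new point of $S$. The final guarantee is Theorem 1. ∎

In case (a), one can protect against all of $\Xi$ by applying the method to the dilate $\bar\xi+(\Xi-\bar\xi)/(1-\varepsilon)$.

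## 4. Lower bounds on the number of integer variables

We now allow far more than selectors. Let $M$ be the projection onto $(c,t)$ of those points of an arbitrary finite-dimensional convex set at which $k$ specified coordinates are integers. For $\varepsilon\in[0,\frac12]$, we call $M$ *$\varepsilon$-valid* if
$$\sup_{\Xi_\varepsilon}\rho\le\operatorname{val}(M)\le\sup_\Xi\rho\tag{5}$$
for every second stage satisfying Assumption 1. The selectors in Theorem 2 are $\varepsilon$-valid and $0$-valid, respectively.

**Theorem 3.** *Let Assumption 2 hold, and let $M$ be $\varepsilon$-valid with $k$ integer variables.*

*(a) If $\varepsilon=0$, then $\Xi$ is a polytope with at most $2^k$ vertices.*

*(b) If $\varepsilon>0$ and $\Xi$ is an ellipsoid, then $k\ge\frac{n-1}2\log\frac1{2\varepsilon-\varepsilon^2}$.*

*Both claims hold even if (5) is required only for second stages with one variable and one linear constraint.*

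*Proof.* Take $g_0=0$, $x_0=0$ and $g_1=a^\top\xi+\beta-y$. For large $\beta$, we have $\rho(\xi)=a^\top\xi+\beta$ on $\Xi$, and (5) reads
$$h_{\Xi_\varepsilon}(a)+\beta\le\sup\{t+\lambda\beta:0\le\lambda\le1,\ (\lambda a,t)\in M\}\le h_\Xi(a)+\beta.$$
Taking $\lambda=1$ shows that $t\le h_\Xi(c)$ on $M$, and hence on its closure $\overline M$.

For each large $\beta$, the left inequality gives a point $(\lambda a,t)\in M$ with
$$h_{\Xi_\varepsilon}(a)+(1-\lambda)\beta-1/\beta\le t\le\lambda h_\Xi(a).$$
As $\beta\to\infty$, the numbers $t$ stay bounded and $\lambda\to1$. Thus $\overline M$ contains a point $(a,t)$ with $t\ge h_{\Xi_\varepsilon}(a)$.

Write $M$ as a union of $2^k$ sets according to the parities of the integer variables. Midpoints of points in one such set lie in $M$. So midpoints of points in its closure lie in $\overline M$. It follows that the vectors $a$ can be divided into $2^k$ classes such that, within each class,
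$$h_{\Xi_\varepsilon}(a)+h_{\Xi_\varepsilon}(a')\le h_\Xi(a+a').\tag{6}$$

(a) If $a$ and $a'$ expose different points of $\Xi$, then $h_\Xi(a+a')<h_\Xi(a)+h_\Xi(a')$. By (6), there are at most $2^k$ exposed points. A compact convex set is the closed convex hull of its exposed points (Straszewicz's theorem; Rockafellar 1970, §18), which proves (a).

(b) Write $\Xi=\bar\xi+TB$ with $T$ injective. For each unit vector $e\in\mathbb R^n$, choose $a$ with $T^\top a=e$. Then (6) becomes $\|e+e'\|\ge2(1-\varepsilon)$. The sphere is thus covered by $2^k$ closed sets of angular diameter at most $2\phi$, where $\cos\phi=1-\varepsilon$.

By the spherical isodiametric inequality, a set of diameter at most $2\phi<\pi$ has measure at most that of a cap of radius $\phi$ (Böröczky and Sagmeister 2020, Theorem 1.2). On the circle this is elementary, since $2\phi\le2\pi/3$. The normalized measure of the cap satisfies
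$$\frac{\sin^{n-1}\phi}{\pi n}\le\frac{\int_0^\phi\sin^{n-2}s\,ds}{\int_0^\pi\sin^{n-2}s\,ds}\le\sin^{n-1}\phi.\tag{7}$$
For the left inequality, insert a factor $\cos s$ in the numerator. For the right one, substitute $\sin s=u\sin\phi$. Since $\sin^2\phi=2\varepsilon-\varepsilon^2$, claim (b) follows. ∎

**Corollary 2.** *A $0$-valid formulation exists if and only if $\Xi$ is a polytope. With no limit on size, the least number of integer variables is then $\lceil\log|\operatorname{vert}(\Xi)|\rceil$. Among valid formulations, the bounds in Theorem 2 are worst-case optimal up to an additive $O(n)$.*

*Proof.* A table-lookup circuit gives an indicator bit $w_v$ for each vertex $v$. The equation $t=\sum_vw_v\,c^\top v$ then attains the bound of Theorem 3(a).

For ellipsoids, Theorem 3(b) gives $k\ge\frac{n-1}2\log\frac1\varepsilon-\frac{n-1}2$.

For $q\ge n+1$, the polar of a rational cyclic polytope has $q$ facets and at least $\binom{q-\lceil n/2\rceil}{\lfloor n/2\rfloor}$ vertices (Ziegler 1995, §8.4). The ratio of $\binom q{\lfloor n/2\rfloor}$ to this number decreases with $q$, and it is at most $2^n$ at $q=n+1$. So Theorem 2(b) exceeds the minimum for these polytopes by at most $n+2$. ∎

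## 5. Applications

### 5.1. Budgeted uncertainty

Let $\Xi=\{\xi\in[0,1]^n:\sum_j\xi_j\le\Gamma\}$ with an integer $\Gamma\ge1$. Its vertices are the binary vectors with at most $\Gamma$ ones. They can be decoded from their indices in polynomial time (Cover 1973). Lemma 4 therefore gives an exact polynomial-size selector with
$$\Big\lceil\log\sum_{j\le\Gamma}\binom nj\Big\rceil$$
binary variables, which is the minimum by Theorem 3(a). The formulation of LMM uses $n$. For $n=30$ and $\Gamma=3$, a case in their experiments, the count falls from 30 to 13.

### 5.2. Ellipsoidal uncertainty

**Theorem 4.** *If $\Xi$ is an ellipsoid of dimension $n\ge2$ and $\varepsilon\in(0,\frac12]$, the number of binary variables in Theorem 2(a) can be reduced to*
$$\frac{n-1}2\log\frac1{2\varepsilon-\varepsilon^2}+O\!\left(\log\Big(n\log\frac1\varepsilon\Big)\right).$$

*Proof.* We may take $\Xi=B$. Put $\varepsilon'=(1-1/n)\varepsilon$. By (7), a uniform unit vector $V$ satisfies $e^\top V\ge1-\varepsilon'$ with probability at least $2\alpha$, for each unit vector $e$, where
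$$\alpha=\frac{(2\varepsilon-\varepsilon^2)^{(n-1)/2}}{4\pi n}.$$
Here we used $(1-1/n)^{(n-1)/2}\ge\frac12$.

Write $V=G/\|G\|$, where $G_j=\Phi^{-1}(U_j)$, the $U_j$ are independent and uniform on $(0,1)$, and $\Phi$ is the normal distribution function. Choose $s=\lceil\log((2n+1)/\alpha)\rceil$. Outside an event of probability at most $\alpha$, all $U_j$ lie in $[2^{-s},1-2^{-s}]$ and $\|G\|\ge2^{-s}$.

On this interval, $\Phi^{-1}$ is $O(2^s)$-Lipschitz, and it can be evaluated in polynomial time by Taylor series and bisection. So a polynomial-size circuit, reading the leading digits of the $U_j$, returns a dyadic point $W\in B$ with $\|W-V\|\le\varepsilon/(2n)$ outside that event.

Take an $\varepsilon/(2n)$-net of the sphere with at most $(1+4n/\varepsilon)^n$ points. For each net point $e$, we have $e^\top W\ge1-\varepsilon'-\varepsilon/(2n)$ with probability at least $\alpha$. Lemma 5 gives a circuit with the stated number of inputs whose range meets all these half-spaces.

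For every unit vector $c$, some output then satisfies $c^\top W\ge1-\varepsilon'-\varepsilon/n=1-\varepsilon$. Apply Lemma 4, and impose $t=c^\top W$ by (3). ∎

## 6. Conclusions

For jointly convex second stages, separation can be written as a polynomial-size convex MINLP without a closedness assumption or a 0-1 structure. The reformulation is exact for rational polytopes. For other compact convex sets, it is exact for a polytope between $\Xi_\varepsilon$ and $\Xi$. When the bilinear term is modelled independently of the second stage, some approximation is unavoidable for non-polytopes, and the numbers of binary variables are worst-case optimal up to $O(n)$.

These results concern formulation size, and we have not run computational experiments. Theorem 2(a) is an existence statement: it uses the centroid and covariance of $\Xi$, random choices in Lemma 5, and large constants. Proposition 1 is the version best suited to implementation. Uncertain recourse matrices generally violate Assumption 1 and are not covered.

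## Appendix A. Additional proofs

### A.1. Proof of Lemma 7

We use a grid walk in the manner of Applegate and Kannan (1991), arranged so that fair bits implement it exactly. Two published results are needed.

- Let $f$ be log-concave on a convex body of diameter $D$, partitioned into measurable sets $A_1,A_2,A_3$. Then $\int_{A_3}f\ge\frac{\operatorname{dist}(A_1,A_2)}{D}\min\{\int_{A_1}f,\int_{A_2}f\}$ (Lovász and Simonovits 1993).
- A lazy, irreducible, reversible chain with stationary law $\mu$ and conductance $\psi$ satisfies $|P^T(a,a')/\mu(a')-1|\le(1-\psi^2/2)^T/\min\mu$ (Sinclair and Jerrum 1989).

**A.1.1. The walk.** Let $\gamma$ be the gauge of $L$, and put $f=2^{-n\gamma}$. By (2), $\gamma$ is $R$-Lipschitz. Let $s$ be the largest power of two with $n^{3/2}Rs\le1$. Tile $[-R,R]^n$ with cubes of side $s$, and name each cube by its lower corner $a$.

Let $j(a)$ be the least integer $j\ge1$ with $(n/j)a\in L$. Since $j(a)\le n^2R^2$, it can be found with polynomially many membership gates. On the closed cube $a$, we have $|j(a)-n\gamma|\le2$. So the weight $w(a)=2^{-j(a)}$ is within a factor $4$ of $f$ on that cube.

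Let $J$ be the power of two with $4n\le J<8n$. From $a$, propose each neighboring cube $a'$ with probability $1/J$, and accept it with probability $\min\{1,w(a')/w(a)\}$. Otherwise, stay at $a$. The acceptance probability is a power of two and is at least $1/16$, so a step uses $\log J+4$ fair bits. The chain is lazy, irreducible and reversible, with $\mu$ proportional to $w$.

**A.1.2. Mixing.** Let $U$ be a union of cubes, and put $D=2R\sqrt n$. Apply the first result with $A_3$ a shrinking neighborhood of the interface between $U$ and its complement in the box. In the limit,
$$4s^{n-1}\sum\min\{w(a),w(a')\}\ge\frac1D\cdot\frac{s^n}4\min\{w(U),w(U^c)\},$$
where the sum runs over neighboring cubes $a\in U$ and $a'\notin U$. Thus $\psi\ge s/(16DJ)$.

Also, $\log(1/\min\mu)\le n\log(2R/s)+n^2R^2$. By the second result, after polynomially many steps from a fixed cube, the position $W$ satisfies $\Pr(W=a)\ge\mu(a)/2$ for all $a$.

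**A.1.3. Hitting $A$.** The total weight satisfies
$$s^n\sum_aw(a)\le4\int_{\mathbb R^n}f=\frac{4\,n!\operatorname{vol}L}{(n\ln2)^n}\le4\cdot2^n\operatorname{vol}L.$$
Since $f\ge2^{-n}$ on $L$, the cubes that meet $A$ have total weight at least $s^{-n}2^{-n}\operatorname{vol}A/4$. Their stationary probability is therefore at least $4^{-n}\operatorname{vol}A/(16\operatorname{vol}L)$. Each cube has diameter $s\sqrt n\le1$, and the lemma follows. ∎
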